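# How Many Variable Importances of a Large Neural Network Can Be Estimated at the Root-$n$ Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for variable importance (VI), such as retraining and lazy training, report one number for each of $p$ inputs. Their $O(1/\sqrt n)$ guarantees treat one variable at a time and require the regression function to be learned at rate $n^{-1/4}$. We determine how far such guarantees can extend to the whole list of variables. The regression function is a two-layer ReLU network of arbitrary width and bounded norm, and the covariates are Gaussian with unknown covariance. For $\log n\le p\le n/100$, we prove matching lower and upper bounds on the average of the $m$ largest errors, including logarithms and the effect of correlation. For independent covariates and $\log^2n\le p\le\sqrt n/\log n$, the number of variables that must be exempted from a root-$n$ guarantee has order exactly $(p\log p)^{2/3}$. All the others can be estimated at that rate, although no method learns the network at rate $n^{-1/4}$. The upper bound uses one fitted network and no retraining.

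## 1 Introduction

A variable importance analysis usually asks how much predictive skill is lost when each input is removed in turn. The analyst then compares all $p$ answers, so the accuracy of the whole list matters.

Williamson et al. [WGSC23] showed that one such importance can be estimated efficiently if the full and reduced regression functions are learned faster than $n^{-1/4}$. To avoid training $p$ reduced networks, Gao, Stevens, Willett and Raskutti [GSWR22] linearize the full network. Their Theorem 4.4 states an $O_p(n^{-1/2})$ error for each variable and is used to build Wald intervals. Later work treats early stopping [SR24] and sharpens the remainder for binary responses [SPKS26]. The bias of these estimators is a difference of two excess risks [PRET26], and their analyses bound the two risks separately. This argument gives no root-$n$ guarantee once the network itself is too hard to learn.

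Minimax bounds for learning shallow networks appear in [KB17, PN23]. The closest work on a whole vector of importances is by Karakulev and Singh [KS26]. They find the minimax total error of sequential and Shapley contributions for noiseless binary labels with a known input law. Those contributions add up to the explained variance, which lets the prediction error control their total bias. Leave-one-out importances have no such sum rule, and a single error in the fitted network can affect many of them in full.

We show that how many variables an error affects is governed by its Hermite degree. For the lower bound, we build networks of high degree that depend on many variables but cannot be detected from $n$ samples. For the upper bound, we fit one network whose error is small at every high degree and derive all reduced models from it.

The main result is **the minimax error profile of the VI vector, up to absolute constants, in the sample size, the dimension, the number of variables considered and the strength of correlation**. The lower bound covers every estimator, including dropout, retraining and lazy training. It concerns growing $p$, so it limits extensions of [GSWR22] without contradicting fixed-dimensional asymptotics.

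## 2 Notation and Preliminaries

We observe $n$ independent copies of $(X,Y)\sim P_0$, where $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $\Sigma\succ0$. Put $f_0(X)=\mathbb E[Y\mid X]$ and $\epsilon=Y-f_0(X)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2(P_0)$ norm and inner product, and $|\cdot|$ for the Euclidean norm. The variable $\xi$ is an independent standard normal with density $\varphi$.

The constants $c,C>0$ are absolute and may change between lines. Throughout, $n$ exceeds an absolute constant and
$$\log n\le p\le n/100.$$

Let $\sigma(t)=\max(t,0)$ and $|w|_\Sigma^2=w^\top\Sigma w$. A *neuron* is a function $\sigma(w^\top x-b)$ with $|w|_\Sigma^2+b^2\le1$. Following [Bar94], we restrict the size of the weights and leave the width free. The class $\mathcal B_\Sigma(L)$ consists of the functions
$$f(x)=\int\sigma(w^\top x-b)\,d\mu(w,b),$$
where $\mu$ is a signed measure on neurons with total variation at most $L$.

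With $\Theta=\Sigma^{-1}$, we measure correlation by
$$\kappa(\Sigma)=\lambda_{\max}\Big(\big[\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}\big]_{i,j}\Big).$$
This equals 1 for independent covariates. For block-diagonal $\Sigma$ it is at most the largest block size, however strong the correlations within blocks.

**Assumption 2.1.** The model $\mathcal P_\kappa$ consists of the laws above with $\kappa(\Sigma)\le\kappa$, $f_0\in\mathcal B_\Sigma(1)$, and $\mathbb E[e^{t\epsilon}\mid X]\le e^{t^2/2}$ for all real $t$.

No separate assumption is made on the reduced regression functions.

We often regard a function of $X$ as a function of $Z=\Sigma^{-1/2}X$. Define the unit vectors $v_j=\Sigma^{-1/2}e_j/\sqrt{\Theta_{jj}}$. Observing $X_{-j}$ is equivalent to observing the projection of $Z$ on $v_j^\perp$. Hence $E_j=\mathbb E[\,\cdot\mid X_{-j}]$ integrates out $v_j^\top Z$. The matrix defining $\kappa(\Sigma)$ is the Gram matrix of the $v_j$, so
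$$\sum_j(u^\top v_j)^2\le\kappa|u|^2. \tag{1}$$
Finally, $H_i$ is the normalized Hermite polynomial of degree $i$, and $f_{[i]}$ is the component of $f$ of total Hermite degree $i$.

## 3 Estimating All Variable Importances

With negative mean squared error as predictive skill, the importance of variable $j$ is
$$\mathrm{VI}_j=I_j(f_0),\qquad I_j(f)=\|f-E_jf\|^2.$$
We assess an estimator by the average of its $m$ largest errors,
$$\mathrm{Err}_m=\max_{|J|=m}\frac1m\sum_{j\in J}|\widehat{\mathrm{VI}}_j-\mathrm{VI}_j|.$$
Thus $p\,\mathrm{Err}_p$ is the total error, and all but $m$ variables have error at most $\mathrm{Err}_m$.

Suppose that the full model is $\hat f=f_0+h$ and the reduced model is $E_j\hat f$. Their difference in held-out squared error has bias
$$\|E_jh\|^2-\|h\|^2=-I_j(h).$$
The question is therefore how many of the $I_j(h)$ can be large together.

**Example 3.1.** Let $\Sigma=I$ and $h=H_K((X_1+\dots+X_m)/\sqrt m)$. For $j\le m$,
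$$I_j(h)=1-(1-1/m)^K\asymp\min(1,K/m).$$
An error of degree $K$ can thus affect about $K$ variables in full.

The following variant of a standard influence estimate (see [O'D14]) shows that this example is extremal.

**Proposition 3.2.** If $|J|=m$, then
$$\sum_{j\in J}I_j(h)\le\kappa\sum_{i\ge1}\min(i,m/\kappa)\,\|h_{[i]}\|^2.$$

## 4 The Minimax Error Profile

For $a\ge1$, put
$$r(a)=a^{-3/4}\sqrt{p\log(ea)/n}.$$
Let $a_*$ solve $a_*^{3/2}\log(ea_*)=n/p$, so that $a_*r(a_*)=a_*^{-1/2}$. With $\bar a=\min(a,a_*)$, our rate is
$$R(a)=\frac{\bar a\,r(\bar a)}{a}\asymp\min\left\{a^{-3/4}\sqrt{\frac{p\log(ea)}n},\ \ \frac1a\Big(\frac{p\log(n/p)}n\Big)^{1/3}\right\}. \tag{2}$$
We also use
$$k=\frac{\log n}{\log(ep/\log n)}\in[1,\log n],$$
which stays bounded when $p$ is a fixed power of $n$.

Our estimator splits the data into three parts of size $n_1=\lfloor n/3\rfloor$.

**Step 1: fit one network.** Let $P_{n_1}$ denote averaging over the first part, and let $\hat\Sigma=P_{n_1}XX^\top$. For each integer $1\le\ell\le a_*$, set $\delta=(2\ell)^{-1/2}$ and $\rho=\sqrt{1-\delta^2}$. Let $\hat{\mathcal T}_\ell$ consist of the test functions
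$$\psi(x)=\sigma(w^\top x-b)-\mathbb E_\xi\,\sigma(\rho w^\top x+\delta s\xi-b) \tag{3}$$
with $|w|_{\hat\Sigma}\le2$, $|b|\le1$ and $0\le s\le2|w|_{\hat\Sigma}$. Choose $\hat f\in\mathcal B_{\hat\Sigma}(2)$ to minimize, within an additive 1,
$$D(f)=\max_\ell\ \sup_{\psi\in\hat{\mathcal T}_\ell}\frac{|P_{n_1}[(Y-f)\psi]|}{r(\ell)}.$$

**Step 2: derive the reduced models.** On the second part, regress $X_j$ on $X_{-j}$ by least squares. Let $\hat\beta_j$ be the coefficient vector and $\hat s_j^2$ the unbiased residual variance. Define $\hat f_{-j}$ by replacing the $j$th input of $\hat f$ with $\hat\beta_j^\top x_{-j}+\hat s_j\xi$ and averaging over $\xi$.

**Step 3: compare.** Let $\widetilde{\mathrm{VI}}_j$ be the average of $(Y-\hat f_{-j})^2-(Y-\hat f)^2$ over the third part. Clip it to $[0,1]$ to obtain $\widehat{\mathrm{VI}}_j$.

Step 1 is a residual-correlation fit in the tradition of [Nem00, CT07]. Averaging a fitted model over the conditional law of $X_j$ is used in [ZJ20, RNT25]. The new ingredients are the tests (3), their weights, and the resulting joint guarantee.

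### 4.1 Theoretical Guarantees

**Theorem 4.1 (lower bound).** Let $\kappa\ge1$ and $\kappa k\le m\le p$. For every estimator there is $P_0\in\mathcal P_\kappa$ under which, with probability at least $1/3$, at least $m/4$ variables satisfy
$$|\widehat{\mathrm{VI}}_j-\mathrm{VI}_j|\ge c\,R(m/\kappa).$$
This holds even if $\Sigma$ is known and $Y\in\{-1,1\}$.

**Theorem 4.2 (upper bound).** The estimator above, which uses none of $\Sigma,\kappa,m$, satisfies for every $1\le\kappa\le p$
$$\sup_{P_0\in\mathcal P_\kappa}\mathbb E\max_{\kappa\le m\le p}\frac{\mathrm{Err}_m}{R(m/\kappa)}\le C.$$

Together, the theorems give
$$\inf_{\widehat{\mathrm{VI}}}\ \sup_{P_0\in\mathcal P_\kappa}\mathbb E\,\mathrm{Err}_m\asymp R(m/\kappa)\qquad(\kappa k\le m\le p).$$

**Corollary 4.3.**

(a) For fixed $\kappa$, the minimax expected total error has order
$$\min\Big\{p^{3/4}\sqrt{(\log p)/n},\ \big(p\log(n/p)/n\big)^{1/3}\Big\}.$$

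(b) Let $n\to\infty$ with $p\ge\log^2n$, and suppose that
$$m_*=\kappa\min\Big\{(p\log p)^{2/3},\ n^{1/6}\big(p\log(n/p)\big)^{1/3}\Big\}\le p.$$
After the $\lceil m_*\rceil$ largest errors of our estimator are discarded, the largest remaining error is $O_p(n^{-1/2})$, uniformly over $\mathcal P_\kappa$. No estimator has this property with $o(m_*)$ discarded errors.

(c) Suppose intervals $C_1,\dots,C_p$ have average coverage $p^{-1}\sum_j\mathbb P(\mathrm{VI}_j\in C_j)\ge0.95$ throughout $\mathcal P_1$. Then their expected average length is at least $cR(p)$ at *every* law with $\Sigma=I$, $Y\in\{-1,1\}$, $f_0\in\mathcal B_I(1/2)$ and $\|f_0\|_\infty\le1/2$. Length $CR(p)$ suffices for such coverage.

At the laws in (c), consider the standard errors of [GSWR22],
$$\tau_{n,j}^2=\operatorname{Var}\big[(Y-E_jf_0)^2-\epsilon^2\big]/n\le16\,\mathrm{VI}_j/n.$$
Since $\sum_j\mathrm{VI}_j\le\mathbb E|\nabla f_0|^2\le1$, their average is at most $4/\sqrt{pn}$. Intervals of that width are too short by a factor of at least $c\min(p,a_*)^{1/4}$, wherever they are centered.

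As an illustration, take independent covariates and $p\asymp n^{1/3}$.

| Quantity | Minimax order |
|---|---|
| Largest VI error | $n^{-1/3}$ |
| Average VI error | $n^{-7/12}\sqrt{\log n}$ |
| Variables exempted from the root-$n$ rate | $n^{2/9}(\log n)^{2/3}$ |

### 4.2 Proof Overview

The lower bound starts from a network that has high degree in each of two coordinates. The first coordinate will spread its importance over many variables. The second will be hidden in a random direction.

**Lemma 4.4.** For each integer $K\ge1$ there is $\Psi\in\mathcal B_{I_2}(1/2)$ with $\|\Psi\|_\infty\le1/2$ and $\|\Psi\|^2\ge cK^{-3/2}$, whose Hermite expansion contains only terms $H_i(z_1)H_{i'}(z_2)$ with $i,i'>K$.

We then add many randomly oriented copies of $\Psi$. For a given $\Sigma$, let $Q_f$ be the law with $Y\in\{-1,1\}$ and regression function $f$.

**Lemma 4.5.** Let $\kappa k\le m\le p$. There are a covariance $\Sigma$ with $\kappa(\Sigma)\le\kappa$, equal to $I$ if $\kappa=1$, and a prior $\pi$ on $\mathcal B_\Sigma(1/2)$, symmetric under $f\mapsto-f$, such that:

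1. Almost every $f\sim\pi$ has $\|f\|_\infty\le1/2$ and $I_j(f)\ge cR(m/\kappa)$ for all $j\le\lceil m/2\rceil$.
2. Whenever $\|f_*\|_\infty\le1/2$, the total variation distance between $Q_{f_*}^n$ and $\int Q_{f_*+f}^n\,d\pi(f)$ is at most $C/n$.

Take $\kappa=1$, $m=\lceil k\rceil$ and $f_*=0$. Since $\|f\|^2\ge I_1(f)$, no regression estimator has squared error $o_p(R(k))$ uniformly over $\mathcal P_1$. For $p\ge\log^2n$ we have $\sqrt nR(k)\to\infty$. Corollary 4.3(b) therefore holds in a range where the usual $n^{-1/4}$ condition cannot be met.

Networks with vanishing low-degree components were used for statistical query bounds in [DKKZ20]. Sparse mixtures and second moments are classical tools for quadratic functionals [IS03, CL05]. The logarithm in $r$ arises as it does in spiked tensor detection [MRZ15, PWB20].

For the upper bound, write $h=\hat f-f_0$, and let $\mathcal E$ be the event that $\frac12|w|_\Sigma\le|w|_{\hat\Sigma}\le2|w|_\Sigma$ for all $w$. The next lemma controls the quantity in Proposition 3.2. The one after it shows that estimating the conditional laws adds little error.

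**Lemma 4.6.** There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that, on $\mathcal E$, for all $a\ge1$,
$$\sum_{i\ge1}\min(i,a)\|h_{[i]}\|^2\le C(1+\Xi)\,aR(a).$$

**Lemma 4.7.** We have $\widetilde{\mathrm{VI}}_j-\mathrm{VI}_j=-I_j(h)+\eta_j$, where
$$\mathbb E\Big[1_{\mathcal E}\sum_j|\eta_j|\Big]\le C\kappa\sqrt{p/n}.$$

All proofs are in Appendix A.

### 4.3 Implementation

The criterion $D$ is continuous in the fitted values, so $\hat f$ can be selected measurably from a countable dense family of finite networks. A Gaussian average of a ReLU has a closed form. For a network of width $W$, all $p$ reduced models can therefore be evaluated at a point in $O(Wp+p^2)$ operations. Step 1 is convex but infinite-dimensional, and we do not claim that it can be solved in polynomial time.

## 5 Discussion

A root-$n$ guarantee for every variable is impossible over this class already when $p=\log^2n$. The guarantee survives for all but $m_*$ variables because the errors of the full and reduced models can be made to cancel. Sharing one network among the reduced models, which [GSWR22] propose in order to save computation, thus also has a statistical use. The exceptional variables depend on $P_0$ and on the sample, and Theorem 4.2 does not identify them.

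The lower bounds carry over to every larger model, including distribution-free ones. The upper bound uses Gaussian covariates. We do not determine the sharp rate for $p<\log n$ or for $m<\kappa k$, and the constants have not been optimized. It is also open whether an ordinary least-squares fit could replace Step 1.

## Appendix A: Supporting Facts and Proofs

### A.1 Supporting Facts

**(F1) Hermite expansions** [O'D14, Ch. 11]. The operator $U_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$ multiplies $f_{[i]}$ by $\rho^i$. We have $\mathbb E|\nabla f_{[i]}|^2=i\|f_{[i]}\|^2$. For unit vectors $u,u'$,
$$\langle H_i(u^\top Z),H_{i'}(u'^\top Z)\rangle=1_{\{i=i'\}}(u^\top u')^i.$$
The projection $E_j$ preserves degree, and the Gaussian Poincaré inequality gives $I_j(f)\le\|v_j^\top\nabla f\|^2$.

**(F2) Bernstein's inequality** [BLM13, Thm. 2.10]. Suppose $\mathbb E|W|^q\le\frac{q!}2VB^{q-2}$ for all integers $q\ge2$. Then an average of $n$ independent copies of $W$ is within $\sqrt{2Vx/n}+Bx/n$ of its mean with probability at least $1-2e^{-x}$.

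**(F3) Gaussian matrices** [DS01]. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $n_1\times p$ matrix are within $\sqrt p+t$ of $\sqrt{n_1}$. In particular, $\mathbb P(\mathcal E^c)\le2e^{-cn}$.

### A.2 Proof of Proposition 3.2

By (F1), $I_j(h)=\sum_iI_j(h_{[i]})$. The sum $\sum_{j\in J}I_j(h_{[i]})$ is at most $m\|h_{[i]}\|^2$. By (F1) and (1), it is also at most $\kappa i\|h_{[i]}\|^2$. Take the smaller bound and sum over $i$. ∎

### A.3 Proof of Lemma 4.4

For a Schwartz function $g$, put
$$\mathsf N(g)=\|g\|_\infty+\int(1+|b|)|g''(b)|\,db.$$
We have $g(t)=\int g''(b)\sigma(t-b)\,db$. Hence, for $|w|\le1$ and $\delta\le1$, the function $\delta g(w^\top z/\delta)$ lies in $\mathcal B_I(\mathsf N(g))$ and is bounded by $\mathsf N(g)$.

Fix a nonzero real Schwartz function $g$ whose Fourier transform is supported in $1\le|y|\le2$. Let $\delta^{-2}=A_0K$, where $A_0$ is a large absolute constant, and put
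$$\Psi_0(z)=\delta g\Big(\frac{z_1+z_2}{\sqrt2\,\delta}\Big).$$
Then $\|\Psi_0\|^2=\delta^3\int g(t)^2\varphi(\delta t)\,dt\ge c\delta^3$.

We now remove the low degrees exactly. Let $\rho_i=\frac12\cos(i\pi/K)$ for $0\le i\le K$, and let $c_i$ be the value at 1 of the $i$th Lagrange polynomial for these nodes. Then $\sum_ic_i\rho_i^q=1$ for $0\le q\le K$. The sign of $c_i$ is $(-1)^i$, so interpolating the Chebyshev polynomial $T_K(2t)$ gives
$$\sum_i|c_i|=T_K(2)\le4^K.$$
The one-dimensional operator $S=\sum_ic_iU_{\rho_i}$ fixes $H_0,\dots,H_K$. Therefore
$$\Psi_1=\big((I-S)\otimes(I-S)\big)\Psi_0$$
has the required Hermite support.

The difference $\Psi_1-\Psi_0$ is a linear combination of functions $(U_\rho\otimes U_{\rho'})\Psi_0$ with $\min(|\rho|,|\rho'|)\le1/2$. Its coefficients have absolute sum at most $3\cdot16^K$. Each of these functions equals $\delta g_\alpha(w^\top z/\delta)$, where
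$$w=(\rho,\rho')/\sqrt2,\qquad\alpha=1-|w|^2\in[3/8,1],\qquad\hat g_\alpha(y)=\hat g(y)e^{-\alpha y^2/(2\delta^2)}.$$
The function $\hat g_\alpha$ and its first three derivatives are supported in $[-2,2]$ and bounded by $C\delta^{-6}e^{-3/(16\delta^2)}$. Fourier inversion gives $\mathsf N(g_\alpha)\le Ce^{-1/(8\delta^2)}$.

For large $A_0$, we have $3\cdot16^K\,Ce^{-A_0K/8}\le\|\Psi_0\|/2$ for every $K\ge1$. Thus $\|\Psi_1\|\ge\|\Psi_0\|/2$, $\Psi_1\in\mathcal B_I(C)$ and $\|\Psi_1\|_\infty\le C$. Dividing $\Psi_1$ by an absolute constant gives $\Psi$. ∎

### A.4 Proof of Lemma 4.5

**The covariance.** Put $a=m/\kappa\ge k$, $m'=\lceil m/2\rceil$ and $d=p-m'\ge p/3$. Let $\Sigma^{-1}$ be block diagonal with blocks
$$(1-\gamma)I_{m'}+\gamma\mathbf 1\mathbf 1^\top\quad\text{and}\quad I_d,\qquad\gamma=(\kappa-1)/m\in[0,1).$$
Then $\kappa(\Sigma)=1+(m'-1)\gamma\le\kappa$. Let $v_0$ be the unit vector proportional to $v_1+\dots+v_{m'}$. For $j\le m'$,
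$$(v_0^\top v_j)^2=\frac{\kappa(\Sigma)}{m'}\ge\max\Big(\frac1{m'},\gamma\Big)\ge\frac1{2a}. \tag{4}$$
Let $Z'$ denote the last $d$ coordinates of $Z$.

**The parameters.** Define $\nu\in(0,1)$ by $(1-\nu^2)^{d/8}=n^{-4}$. Then $\nu^2\le\min\{1-e^{-96},\,96(\log n)/p\}$, so $\log(1/\nu)\ge c(\log n)/k$.

We also have $\bar a\ge k/3$, because $a_*\ge\log n$ when $p\le\sqrt n$, and $k\le3$ otherwise. For a large absolute constant $A$, the integer $K=\lceil A\bar a\rceil\ge4$ therefore satisfies
$$\nu^{K/4}\le n^{-5}. \tag{5}$$

Take $\Psi$ from Lemma 4.4 and set
$$\tau=\|\Psi\|,\qquad\lambda=c_1p\log K,\qquad\theta=\sqrt{\frac{\lambda}{2n\tau^2}},\qquad N=\lfloor1/\theta\rfloor.$$
Since $\bar a\le a_*$, we have $K^{3/2}\log K\le Cn/p$. A small absolute $c_1$ thus ensures both $\theta\le1$ and $\lambda\le\frac d{16}\log(K/2)$. For large $n$ we have $\lambda\ge1$, and so
$$N^2\le\lambda N^2\le2n\tau^2\le n.$$

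**A bound on the sphere.** Let $T$ be one coordinate of a uniform point on $S^{d-1}$. Its density is at most $\sqrt d\,(1-t^2)^{d/4}$ for $d\ge6$. For $|t|<1$,
$$\log\frac1{1-t^2}\ge\sum_{1\le i\le(K-1)/2}\frac{t^{2i}}i\ge|t|^{K-1}\log(K/2).$$
It follows that $e^{2\lambda|t|^{K-1}}\le(1-t^2)^{-d/8}$, and hence
$$\mathbb E\big[e^{2\lambda|T|^{K-1}}1_{\{|T|>\nu\}}\big]\le2\sqrt d\,(1-\nu^2)^{d/8}\le n^{-3}. \tag{6}$$

**The prior.** Draw independent uniform $u_1,\dots,u_N\in S^{d-1}$, and condition on $|u_i^\top u_{i'}|\le\nu$ for all $i\ne i'$. By (6), this event has probability at least $1-n^{-2}$. With an independent fair sign, set
$$f=\pm\theta\sum_{i=1}^N\Psi_{u_i},\qquad\Psi_u=\Psi(v_0^\top Z,\,u^\top Z').$$
Since $N\theta\le1$, we have $f\in\mathcal B_\Sigma(1/2)$ and $\|f\|_\infty\le1/2$. By (F1),
$$|\langle\Psi_u,\Psi_{u'}\rangle|\le\tau^2|u^\top u'|^{K+1}. \tag{7}$$

**Part 1.** By (5), (7) and $N\ge1/(2\theta)$,
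$$\|f\|^2\ge\theta^2\tau^2(N-N^2\nu^K)\ge\frac{\theta\tau^2}4=\frac\tau4\sqrt{\frac\lambda{2n}}\ge c\,r(\bar a).$$
Write $f=\sum_{i>K}H_i(v_0^\top Z)F_i(Z')$. For $j\le m'$, the projection $E_j$ keeps these summands orthogonal and multiplies the squared norm of the $i$th by $(1-(v_0^\top v_j)^2)^i$. By (4),
$$I_j(f)\ge\big(1-e^{-K/(2a)}\big)\|f\|^2\ge c\,\frac{\bar a}a\,r(\bar a)=cR(a).$$

**Part 2.** Fix $u_1,\dots,u_N$ satisfying the conditioning. For a unit vector $u$, put
$$G(u)=\sum_i|u_i^\top u|^{K+1},\qquad J=\{i:(u_i^\top u)^2>\sqrt\nu\}.$$
If $J$ is nonempty, Gershgorin's theorem gives
$$|J|\sqrt\nu\le\sum_{i\in J}(u_i^\top u)^2\le1+(|J|-1)\nu.$$
Comparing the outer terms yields $(|J|-1)\sqrt\nu\le1$, so the middle sum is at most 2. Using (5) for the indices outside $J$, we get
$$G(u)\le Nn^{-5}+2\max_i|u_i^\top u|^{K-1}1_{\{|u_i^\top u|>\nu\}}.$$
For uniform $u$, (6) now gives $\mathbb Ee^{\lambda G(u)}\le e^{\lambda Nn^{-5}}(1+Nn^{-3})$.

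Let $f'$ be an independent draw from $\pi$, with directions $u_i'$. By (7), $2n|\langle f,f'\rangle|\le\lambda\sum_iG(u_i')$. Removing the conditioning on the $u'_i$ costs a factor of at most $(1-n^{-2})^{-1}$. Thus
$$\mathbb Ee^{2n\langle f,f'\rangle}\le\frac{\exp(\lambda N^2n^{-5}+N^2n^{-3})}{1-n^{-2}}\le1+Cn^{-2}. \tag{8}$$

Let $B(f,f')=\mathbb E_X[ff'/(1-f_*^2)]$, so that $|B(f,f')|\le1/3$. The likelihood ratio of $Q_{f_*+f}$ to $Q_{f_*}$ is $1+Yf/(1+Yf_*)$. The chi-square divergence of the mixture from $Q_{f_*}^n$ therefore satisfies
$$1+\chi^2=\mathbb E\big(1+B(f,f')\big)^n\le\mathbb Ee^{nB(f,f')}.$$
As bilinear forms, $0\preceq B\preceq2\langle\cdot,\cdot\rangle$, and tensor powers preserve this order. Evaluating the $q$th tensor powers at $\mathbb Ef^{\otimes q}$ gives
$$\mathbb EB(f,f')^q\le\mathbb E(2\langle f,f'\rangle)^q.$$
Summing the exponential series and using (8), we obtain $\chi^2\le Cn^{-2}$. Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

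### A.5 Proof of Theorem 4.1

Apply Lemma 4.5 with $f_*=0$, and let $\Gamma=cR(m/\kappa)$ be the bound in its first part. Let $\mathcal A$ be the event that $\widehat{\mathrm{VI}}_j\ge\Gamma/2$ for at least half of the indices $j\le\lceil m/2\rceil$.

Under $Q_0$ all importances vanish, so $\mathcal A$ forces at least $m/4$ errors of size at least $\Gamma/2$. Under $Q_f$ with $f\sim\pi$, the complement $\mathcal A^c$ forces the same. By the second part of the lemma,
$$Q_0^n(\mathcal A)+\int Q_f^n(\mathcal A^c)\,d\pi(f)\ge1-C/n.$$
Hence one of these laws gives the stated event probability at least $1/3$. All of them belong to $\mathcal P_\kappa$, since Hoeffding's lemma gives the noise condition. ∎

### A.6 Proof of Lemma 4.6

Let $\mathcal T_\ell$ be the nonrandom class of functions (3) with $|w|_\Sigma\le4$, $|b|\le1$ and $0\le s\le4|w|_\Sigma$. On $\mathcal E$,
$$\mathcal B_\Sigma(1)\subset\mathcal B_{\hat\Sigma}(2)\subset\mathcal B_\Sigma(4),\qquad\{(I-U_\rho)g:g\text{ a neuron}\}\subset\hat{\mathcal T}_\ell\subset\mathcal T_\ell. \tag{9}$$
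Let $M$ range over all neurons and the noise $\epsilon$, and define
$$\Xi=\max_{\ell\le a_*}\ \sup_{M,\ \psi\in\mathcal T_\ell}\frac{|(P_{n_1}-P_0)(M\psi)|}{r(\ell)}.$$

**Moments.** Fix $\ell$ and $\psi\in\mathcal T_\ell$. If $w=0$ then $\psi=0$. Otherwise put $t=w^\top X/|w|_\Sigma$ and $t_0=b/(\rho|w|_\Sigma)$. For $s'\ge0$,
$$\mathbb E\sigma(y+s'\xi)-\sigma(y)=\mathbb E\sigma(s'\xi-|y|),$$
and $\mathbb E\sigma(\xi-y)\le e^{-y^2/2}$ for $y\ge0$. Since $1-\rho\le\delta^2$ and $\rho^2\ge1/2$, these give
$$|\psi|\le4\delta^2|t|+16\,\delta\,e^{-(t-t_0)^2/(64\delta^2)}.$$
For either kind of multiplier, $\mathbb E[|M|^q\mid t]\le C^q(q^{q/2}+|t|^q)$. Integrating against $\varphi(t)$, and using $\sup_t|t|^q\varphi(t)\le q^{q/2}$, yields
$$\mathbb E|M\psi|^q\le q!\,C^q\delta^{q+1}\qquad(q\ge2). \tag{10}$$

**Chaining.** In whitened coordinates, each of the two families of products $M\psi$ is indexed by a subset of a ball of radius $C$ in dimension at most $2p+3$. Both factors have bounded sub-Gaussian norm and are Lipschitz in the parameters for that norm. Hence an increment $W$ between parameters at distance $\varepsilon$ satisfies $\mathbb E|W|^q\le q!(C\varepsilon)^q$.

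Put $L=p\log(e/\delta)$. The condition $\ell\le a_*$ implies $L\le Cn\delta^3$. For $i\ge0$, take a net of mesh $2^{-i}\delta^2$ whose log-cardinality is at most $C(i+1)L$. Fix $x\ge1$. By (F2), (10) and a union bound, both of the following hold with probability at least $1-Ce^{-xL}$:

- Every deviation on the coarsest net is at most $Cx\big(\sqrt{\delta^3L/n}+\delta L/n\big)$.
- For every $i$, each link from a point of net $i+1$ to its nearest point of net $i$ has deviation at most $Cx(i+1)2^{-i}\delta^2\big(\sqrt{L/n}+L/n\big)$.

The process is continuous in its parameters. Summing over $i$ bounds its supremum by $Cx\delta^{3/2}\sqrt{L/n}\le Cx\,r(\ell)$. The probabilities $e^{-xL}=e^{-xp}(2\ell)^{-xp/2}$ sum over $\ell$ to at most $Ce^{-x}$. Therefore $\mathbb E\Xi\le C$.

**The fitted network.** Work on $\mathcal E$. We have $D(f_0)\le\Xi$ and $D(\hat f)\le\Xi+1$. For $\psi\in\hat{\mathcal T}_\ell$, this gives $|P_{n_1}(h\psi)|\le(2\Xi+1)r(\ell)$. Since $h\in\mathcal B_\Sigma(5)$,
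$$|\langle h,\psi\rangle|\le(7\Xi+1)r(\ell).$$
By (9), we may take $\psi=(I-U_\rho)g$ and integrate over the neurons $g$ representing $h$. We obtain
$$\sum_i(1-\rho^i)\|h_{[i]}\|^2=\langle h,(I-U_\rho)h\rangle\le5(7\Xi+1)r(\ell).$$
As $1-\rho^i\ge1-e^{-i/(4\ell)}\ge\frac15\min(1,i/\ell)$,
$$\sum_i\min(i,\ell)\|h_{[i]}\|^2\le C(1+\Xi)\,\ell r(\ell). \tag{11}$$
Taking $\ell=\lfloor a\rfloor$ proves the lemma for $a\le a_*$.

**High degrees.** For $i\ge2$ and any real $b$, two integrations by parts give
$$|\mathbb E\,\sigma(\xi-b)H_i(\xi)|=|\varphi^{(i-2)}(b)|/\sqrt{i!}.$$
Fourier inversion gives $|\varphi^{(i-2)}|\le\mathbb E|\xi|^{i-2}$. By Stirling's formula, the coefficient is therefore at most $Ci^{-5/4}$. Homogeneity and Minkowski's inequality then give $\|h_{[i]}\|^2\le Ci^{-5/2}$. For $a>a_*$, take $\ell=\lfloor a_*\rfloor$ and add to (11) the bound
$$\sum_{i>\ell}i\|h_{[i]}\|^2\le Ca_*^{-1/2}=C\,aR(a).\qquad∎$$

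### A.7 Proof of Lemma 4.7

Condition on the first part of the data and assume $\mathcal E$. Write $\hat f=\int\sigma(u^\top z-b)\,d\mu$, where $|u|^2+b^2\le1$ and $\mu$ has total variation at most 4. Put
$$\omega_j^2=\int_{u\ne0}\frac{(u^\top v_j)^2}{|u|}\,d|\mu|.$$
Then $\omega_j\le2$, and (1) gives $\sum_j\omega_j^2\le4\kappa$. By Cauchy–Schwarz, $\int|u^\top v_j|\,d|\mu|\le2\omega_j$. In particular, $\hat f$ is $2\omega_j$-Lipschitz along $v_j$.

**The imputation error.** We have $X_j=\beta_j^\top X_{-j}+s_jv_j^\top Z$, where $\beta_j$ is the population regression coefficient and $s_j=\Theta_{jj}^{-1/2}$. Define $\Delta_j\in\mathbb R^p$ by
$$\Delta_j^\top Z=(\hat\beta_j-\beta_j)^\top X_{-j}/s_j+(\hat s_j/s_j-1)\,v_j^\top Z.$$
Changing $X_j$ by $s_jt$ changes $Z$ by $tv_j$. Hence
$$\hat f_{-j}=E_j\big[\hat f(Z+v_j\Delta_j^\top Z)\big].$$
By the inverse Wishart mean formula, the component of $\Delta_j$ in $v_j^\perp$ has second moment $(n_1-p)^{-1}I$ on that subspace. Also,
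$$\mathbb E(\hat s_j/s_j-1)^2\le\mathbb E(\hat s_j^2/s_j^2-1)^2=\frac2{n_1-p+1}.$$
Therefore
$$\mathbb E\Delta_j\Delta_j^\top\preceq(C/n)I. \tag{12}$$

Put $\zeta_j=\hat f_{-j}-E_j\hat f$, so that $\|\zeta_j\|\le2\omega_j|\Delta_j|$. Given the first two parts of the data, the mean of $\widetilde{\mathrm{VI}}_j-\mathrm{VI}_j$ is
$$\|E_jh+\zeta_j\|^2-\|h\|^2=-I_j(h)+\|\zeta_j\|^2+2\langle E_jh,\zeta_j\rangle. \tag{13}$$

**The cross term.** Let $F=E_jh$ and $\Phi_b(u)=\mathbb E[F\,\sigma(u^\top Z-b)]$. The function $\Phi_b$ is 5-Lipschitz because $\|F\|\le5$. For $u\ne0$, its second derivative in direction $y$ is
$$\frac{\varphi(t)}{|u|}\,\mathbb E\big[F\,(y^\top Z)^2\mid u^\top Z=|u|t\big],\qquad t=b/|u|.$$
The function $|F|$ is bounded by a mixture, of mass at most 5, of functions $2+|u'^\top Z|$ with $|u'|\le1$. Its conditional second moment is thus at most $C(1+t^2)$. The conditional fourth moment of $y^\top Z$ is at most $C|y|^4(1+t^4)$. By Cauchy–Schwarz, the second derivative is bounded in absolute value by $C|y|^2/|u|$. It follows that, for all $y$,
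$$|\Phi_b(u+y)-\Phi_b(u)-y^\top\nabla\Phi_b(u)|\le C|y|^2/|u|.$$
Here we use Taylor's theorem when $|y|\le|u|/2$, and the Lipschitz bound otherwise.

Since
$$\langle F,\zeta_j\rangle=\int\big[\Phi_b(u+(u^\top v_j)\Delta_j)-\Phi_b(u)\big]\,d\mu,$$
we conclude that
$$|\langle F,\zeta_j\rangle|\le|y_j^\top\Delta_j|+C\omega_j^2|\Delta_j|^2,\qquad y_j=\int_{u\neq0}(u^\top v_j)\nabla\Phi_b(u)\,d\mu.$$
The vector $y_j$ depends only on the first part of the data, and $|y_j|\le10\,\omega_j$. By (12), the last two terms of (13) have expected absolute value at most $C(\omega_j/\sqrt n+\omega_j^2p/n)$.

**The held-out average.** Put $g_j=\hat f-\hat f_{-j}$. The summand in Step 3 is $g_j^2+2g_j(Y-\hat f)$. The Lipschitz bound gives $\|g_j\|_{L_4}\le C\omega_j(1+|\Delta_j|)$, and $\|Y-\hat f\|_{L_4}\le C$. The summand thus has $L_2$ norm at most $C\omega_j(1+|\Delta_j|)^2$. By (12), its average deviates from its conditional mean by at most $C\omega_j/\sqrt n$ in expectation.

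Summing over $j$,
$$\mathbb E\sum_j|\eta_j|\le C\sum_j\Big(\frac{\omega_j}{\sqrt n}+\frac{\omega_j^2p}n\Big)\le C\Big(\sqrt{\frac{\kappa p}n}+\frac{\kappa p}n\Big)\le C\kappa\sqrt{\frac pn}.\qquad∎$$

### A.8 Proof of Theorem 4.2

Since $0\le\mathrm{VI}_j\le\|f_0\|^2\le1$, clipping does not increase any error. The function $a\mapsto ar(a)$ is increasing, so $mR(m/\kappa)\ge\kappa\sqrt{p/n}$ for $m\ge\kappa$. On $\mathcal E$, Proposition 3.2 and Lemmas 4.6 and 4.7 give, for all such $m$ at once,
$$\frac{\mathrm{Err}_m}{R(m/\kappa)}\le C(1+\Xi)+\frac{\sum_j|\eta_j|}{\kappa\sqrt{p/n}}.$$
The expectation of the right side over $\mathcal E$ is at most $C$. On $\mathcal E^c$ the ratio is at most $n$, and $n\,\mathbb P(\mathcal E^c)\le C$ by (F3). ∎

### A.9 Proof of Corollary 4.3

(a) Take $m=p$ in both theorems and use (2). For the lower bound, use $\mathcal P_1\subset\mathcal P_\kappa$.

(b) By (2), $R(m_*/\kappa)\asymp n^{-1/2}$, so Theorem 4.2 gives the first claim. For the second, let $m=o(m_*)$ and put $m_1=\max(4m+4,\lceil\kappa k\rceil)$. Since $p\ge\log^2n$ and $k\le\log n$, we have $m_1=o(m_*)$. The function $a^{1/4}R(a)$ is nonincreasing, so $\sqrt nR(m_1/\kappa)\to\infty$. By Theorem 4.1, under some law in $\mathcal P_\kappa$ more than $m$ errors are at least $cR(m_1/\kappa)$ with probability at least $1/3$.

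(c) Apply Lemma 4.5 with $\kappa=1$, $m=p$ and $f_*=f_0$. Let $\Gamma=cR(p)$ be the bound in its first part. Choose $j$ uniformly from $\{1,\dots,\lceil p/2\rceil\}$. Under each law in $\mathcal P_1$, the interval $C_j$ misses its target with probability at most $0.1$.

By the parallelogram identity,
$$I_j(f_*+f)+I_j(f_*-f)=2I_j(f_*)+2I_j(f).$$
The symmetry of $\pi$ therefore gives $I_j(f_*+f)\ge I_j(f_*)+\Gamma$ with probability at least $1/2$. So $\sup C_j\ge I_j(f_*)+\Gamma$ has probability at least $0.4$ under the mixture, and at least $0.4-C/n$ under $Q_{f_*}^n$.

Under $Q_{f_*}^n$, the interval also contains $I_j(f_*)$ with probability at least $0.9$. Its length is thus at least $\Gamma$ with probability at least $1/4$, and the expected average length over all $p$ variables is at least $\Gamma/8$.

Conversely, Theorem 4.2 and Markov's inequality show that the intervals $\widehat{\mathrm{VI}}_j\pm CR(p)$ have average coverage at least $0.95$ for a large absolute $C$. ∎
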